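# Minimax recovery of the long range dependence operator from discretely observed functional time series in manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of the long range dependence (LRD) operator of an isotropic functional time series give the memory of each spatial scale. We determine the minimax rate for estimating or testing any one of them, when a Gaussian series is recorded with noise at $T$ times and at $M$ uniformly drawn locations that stay fixed in time. Under mild conditions, the upper and lower bounds agree up to constants, simultaneously in $T$, $M$ and the scale. Given a long enough record, $M$ random sensors recover the memory of the first $k$ harmonics if and only if $k=o(M^2)$. Evenly spread sensors require $k=o(M)$. We also find the exact order of the number of sensors needed to match fully observed data, and derive an asymptotically normal test of short memory at a given scale.

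### Highlights

- Reconstructing the functional data before the spectral analysis creates spurious long memory. A quadratic form in the raw data squares the size of this bias, and no method does better.
- The resolution of a random network is set by its number of pairs of sensors.

## 1. Introduction

LRD in functional time series has been studied through the long-run covariance operator in [11], and through operator-valued memory parameters in [3, 17]. Under isotropy, the LRD operator of [17] has one eigenvalue $\alpha(n)$ on each eigenspace of the Laplace–Beltrami operator. The individual eigenvalues matter. For example, the scale carrying the longest memory decides whether excursion areas have Gaussian or Rosenblatt-type limits [14]. For fully observed data and parameterized eigenvalues, weakly consistent estimators are obtained in [15, 17]. For scalar series, the minimax rate is derived in [7].

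Ruiz-Medina and Crujeiras test for the presence of LRD in [18]. In [19] they treat noisy data at $M$ random locations, by applying their test to a least squares reconstruction. Their null limit theorem requires $M$ to grow faster than $T^2$. They leave open how the number of locations should be balanced against record length, smoothness and memory.

The presence of LRD is already visible in the spectrum of one sensor. A network is needed to decide *which scales* carry it, and here the obstacle is aliasing [4]. Since the sensors do not move, unresolved scales leak into resolved ones together with their memory. This differs from sparse designs redrawn at each time [16], and resembles the discretization barrier for common designs [2].

This paper finds the balance for that problem. Let $k$ count the harmonics up to the degree $\ell$ of interest, and $\Gamma_\ell$ those of degree $\ell$. Let $s$ be the spatial smoothness, $p=1+2s/d$, $L$ the largest admissible memory, and $\beta$ the spectral regularity at frequency zero. For a fixed positive noise level and $\beta\ge L(1+d/(2s))$, the minimax rate for $\alpha(\ell)$, truncated at one, is
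$$
\left(\frac{(1+k^p/M)^2}{T\,\Gamma_\ell}\right)^{\frac{\beta}{2\beta+1}}+\left(\frac{k}{M^2}\right)^{\frac{p\beta}{\beta+L}},\qquad \Gamma_\ell\le T^{2\beta}.
$$
In the range $s>d/2$, $L<1/2$ of [19], every $\beta\ge1$ is covered. We also identify a third term, which appears for small $\beta$ or vanishing noise.

Several ingredients have precedents. Random sampling can suppress aliasing [20], and sparse rulers exploit the quadratic number of lags between sensors [5]. Cross-spectra remove instrumental noise [9], and quadratic spectral estimators are used for scattered data on the sphere [23]. The closest spatial minimax result we know is [13], for one field observed on a whole region. As there, one of our lower bounds hides a perturbation at unobserved distances. Our temporal perturbation follows [7]. The main new step is Theorem 1. It nests Krieg's multilevel approximation [10] in a second multilevel scheme acting on distances, where fresh sensors correct earlier errors in the manner of Gross's golfing scheme [8].

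Section 2 describes the model and the estimator. Section 3 treats the spatial problem, and Section 4 gives the minimax rate and the test. An illustration and concluding remarks follow in Sections 5 and 6. Appendix A collects background material, and Appendix B contains the proofs.

## 2. Methodological approach

Let $\mathbb M_d$ be a compact connected two-point homogeneous space of dimension $d\ge1$. Denote by $\nu$ its invariant probability measure, and by $\rho$ its geodesic distance, scaled to diameter $\pi$. The $n$th Laplace–Beltrami eigenspace $\mathcal H_n$ has dimension $\Gamma_n$, orthogonal projector $P_n$, and real orthonormal basis $(S_{n,j})_j$. Put $D_n=\Gamma_0+\dots+\Gamma_n$.

### 2.1. Formulation of the problem

Consider
$$X_t=\sum_{n\ge0}\sum_{j=1}^{\Gamma_n}X_{nj}(t)S_{n,j},\qquad E[X_{nj}(0)X_{nj}(t)]=\int_{-\pi}^{\pi}e^{it\omega}f_n(\omega)\,d\omega,$$
where the $X_{nj}$ are independent centered stationary Gaussian sequences. As in [19], the data are the locations $Z_i$ and the values
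$$Y_t(Z_i)=X_t(Z_i)+\varepsilon_{i,t},\qquad 1\le i\le M,\quad 0\le t<T.$$
The $Z_i$ have law $\nu$, and the $\varepsilon_{i,t}$ have law $N(0,\sigma^2)$, $\sigma\ge0$. All are independent of each other and of $X$. We write $\mathbf Y_t=(Y_t(Z_i))_{i\le M}$.

### 2.2. Assumptions

Fix $s>0$, $\beta>0$, $L\in(0,1)$ and $A\ge2$. For a degree $\ell\ge0$, put
$$p=1+2s/d,\qquad k=D_\ell .$$
The class $\mathcal C_\ell$ consists of the models satisfying the following conditions.

- **(i)** $f_n(\omega)\le A\,D_n^{-p}(\pi/|\omega|)^L$ for all $n$ and $\omega$.
- **(ii)** $f_\ell(\omega)=c_f\,k^{-p}|\omega|^{-\alpha(\ell)}(1+\Delta_f(\omega))$, with $c_f\in[A^{-1},A]$, $\alpha(\ell)\in[0,L]$ and $|\Delta_f(\omega)|\le A|\omega|^\beta$.

Condition (i) gives Sobolev regularity of every order below $s$. Condition (ii) is the semiparametric condition of [7]; fractional ARMA spectra have $\beta=2$. The degrees $n\ne\ell$ are a nuisance restricted only by (i).

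Unless otherwise stated, constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\mathbb M_d,s,\beta,L,A$ and the filter $\psi$ below. They do not depend on $T,M,\ell,\sigma$.

### 2.3. The estimator

Fix a nonzero odd real $C^\infty$ function $\psi$ supported in $(-1,1)$, and a time scale $1\le\tau\le T/16$. Let $\mathcal T$ be the set of integers in $[2\tau,T-1-2\tau]$, and let $W$ be the matrix of Theorem 1 below. For $\tau'\in\{\tau,2\tau\}$, define
$$\mathbf Y^{\tau'}_t=\frac1{\sqrt{\tau'}}\sum_{u\in\mathbb Z}\psi(u/\tau')\mathbf Y_{t+u},\qquad 
\widehat V(\tau')=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}(\mathbf Y_t^{\tau'})^\top W\,\mathbf Y_t^{\tau'} .$$
As in wavelet estimation of memory [1], $\widehat\alpha(\ell)$ is the base-two logarithm of $\widehat V(2\tau)/\widehat V(\tau)$, after this ratio is projected onto $[1,2]$. We put $\widehat\alpha(\ell)=0$ if $\widehat V(\tau)\le0$.

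## 3. Theoretical results for discretely observed functional data

### 3.1. Spurious memory under linear reconstruction

The following model belongs to $\mathcal C_\ell$ and has no memory at degree $\ell$:
$$f^0_\ell=k^{-p},\qquad f^0_n(\omega)=D_n^{-p}(\pi/|\omega|)^L\quad(n\ne\ell).\tag{1}$$

**Proposition 1.** *Under (1), take any $M$ locations and any weights with $\sum_i v_iS_{\ell,1}(Z_i)=1$. The reconstructed coefficient $\sum_iv_iY_t(Z_i)$ has spectral density at least $c_\ell M^{-p}|\omega|^{-L}$, where $c_\ell>0$ may depend on $\ell$.*

Thus a white noise coefficient acquires memory $L$ under least squares, or under any other linear reconstruction.

### 3.2. Removal of the aliasing bias

Write $\langle W,\Sigma\rangle=\sum_{i,j}W_{ij}\Sigma_{ij}$, and let $G_n$ be the $M\times M$ matrix with entries $\sum_jS_{n,j}(Z_i)S_{n,j}(Z_{i'})$.

**Theorem 1.** *For all $M$ and $\ell$ there is an explicit matrix $W$, computed from the locations, $\ell$ and $p$, with the following property. Whenever $0\le f_n\le BD_n^{-p}$ for all $n$, and $\Sigma=\sum_nf_nG_n+\sigma^2I$,*
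$$E\big(\langle W,\Sigma\rangle-f_\ell\big)^2\lesssim \big(BM^{-2p}\big)^2,\tag{2}$$
$$E\operatorname{tr}(\Sigma W\Sigma W^\top)\lesssim\frac1{\Gamma_\ell}\Big(f_\ell+BM^{-p}+\frac{\sigma^2}{M}\Big)^2.\tag{3}$$

Bound (2) reduces the aliasing bias from $M^{-p}$ to $M^{-2p}$, while (3) controls the variance of the quadratic form. Both hold when $k>M$, where there are fewer sensors than harmonics. The construction is given in B.1.

## 4. Asymptotic analysis of the LRD estimation and testing procedures

### 4.1. The minimax rate

Define the minimax risk, over all functions $\widetilde\alpha$ of the data, by
$$\mathcal R^2=\inf_{\widetilde\alpha}\sup_{\mathcal C_\ell}E\big(\widetilde\alpha-\alpha(\ell)\big)^2 .$$
Put
$$a_1=\frac{1+\sigma^2k^p/M}{\sqrt{T\Gamma_\ell}},\qquad a_2=\frac{(k/M)^p}{\sqrt{T\Gamma_\ell}},\qquad a_3=\Big(\frac k{M^2}\Big)^p,$$
$$r_1=1\wedge a_1^{\frac\beta{\beta+1/2}},\qquad r_2=1\wedge a_2^{\frac\beta{\beta+L+1/2}},\qquad r_3=1\wedge a_3^{\frac\beta{\beta+L}},\qquad r=\max_i r_i .$$
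These terms come, respectively, from sampling variability and noise, from the fluctuations of aliased scales, and from lack of identifiability.

**Theorem 2.** *Assume $\Gamma_\ell\le T^{2\beta}$.*

*(a) $\mathcal R\lesssim r$. For $T\ge16$, this bound is attained by $\widehat\alpha(\ell)$ with $\tau=\min(r^{-1/\beta},T/16)$.*

*(b) $\mathcal R\gtrsim\max(r_1,r_3)$. If $k\le M$, then $\mathcal R\asymp r$. If $k>M$ and $d\ge2$, then also $\mathcal R\gtrsim r_2(\log 2M)^{-C}$.*

*(c) If $\sigma\ge\sigma_0>0$ and $\beta\ge L(1+d/(2s))$, then, for all $k$ and $M$,*
$$\mathcal R\asymp\max(r_1,r_3),$$
*with constants depending also on $\sigma_0$.*

The proof is in B.3–B.5. Each lower bound uses two models at total variation distance at most $1/2$, one of which has $\alpha(\ell)=0$. Together with Chebyshev's inequality, this gives the same bounds for the smallest $\delta$ at which
$$H_0:\alpha(\ell)=0\qquad\text{and}\qquad H_1:\alpha(\ell)\ge\delta$$
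can be distinguished.

**Proposition 2.** *Replace the random locations by any network whose points are at least $c_0M^{-1/d}$ apart. Then, for all $T$ and $\sigma$, with a constant depending also on $c_0$,*
$$\mathcal R\gtrsim(1\wedge k/M)^{p\beta/(\beta+L)}.$$

### 4.2. Consistency and the number of sensors

**Corollary 1.** *Fix $\sigma>0$ and let $T\to\infty$, with $M$ and $\ell$ depending on $T$ and $\Gamma_\ell\le T^{2\beta}$. Then $\mathcal R\to0$ if and only if*
$$k=o(M^2)\qquad\text{and}\qquad k^p=o\big(M\sqrt{T\Gamma_\ell}\big).$$
*For the networks of Proposition 2, $k=o(M)$ is necessary.*

If these conditions hold at degree $N$, they hold uniformly for $\ell\le N$. For models in $\bigcap_{\ell\le N}\mathcal C_\ell$, the operator $\sum_{\ell\le N}\widehat\alpha(\ell)P_\ell$ then estimates the LRD operator on the first $D_N$ harmonics, with mean squared Hilbert–Schmidt error $o(D_N)$.

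**Corollary 2.** *Fix $\ell$ and $\sigma\ge0$. The rate $T^{-\beta/(2\beta+1)}$ of fully observed data is attainable if and only if $M\gtrsim T^{\gamma_*}$, where*
$$\gamma_*=\frac{\max\{L,(\beta+L)/2\}}{p\,(2\beta+1)}.$$
*The networks of Proposition 2 need $M\gtrsim T^{(\beta+L)/(p(2\beta+1))}$, which is $T^{2\gamma_*}$ when $\beta\ge L$.*

### 4.3. A test at a given scale

Let $\widehat\psi(x)=\int\psi(t)e^{-ixt}dt$ and $J(\alpha)=\int|\widehat\psi(x)|^2|x|^{-\alpha}dx$. Define
$$v(\alpha)=\frac{4\pi}{J(\alpha)^2}\int_{\mathbb R}\Big(2^{1-\alpha}|\widehat\psi(2x)|^2-|\widehat\psi(x)|^2\Big)^2|x|^{-2\alpha}dx .$$

**Theorem 3.** *Let $T\to\infty$, and let $\ell,M,\sigma,\tau$ and the model in $\mathcal C_\ell$ vary with $T$, with $\alpha(\ell)=\alpha$ fixed. Suppose that*
$$\frac\tau T+\Big(\frac kM\Big)^p\tau^L+\frac{\sigma^2k^p}M\to0,\qquad \sqrt{\frac{T\Gamma_\ell}\tau}\,\big(\tau^{-\beta}+a_3\tau^L\big)\to0.$$
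*Then*
$$\sqrt{\frac{T\Gamma_\ell}\tau}\left(\frac{\widehat V(2\tau)}{2^\alpha\widehat V(\tau)}-1\right)\to_D N(0,v(\alpha)).$$

Taking $\alpha=0$ gives a one-sided test of $H_0$ whose centering and variance are known. Its level is asymptotically exact even if every other scale has long memory. For fixed $\ell$ and $\sigma$, and $M\asymp T^\gamma$ with $\gamma>\gamma_*$, the conditions hold with $\tau=T^{1/(2\beta+1)}\log T$.

## 5. Illustration

Take the sphere with $d=2$ and $s=3$, as in the simulations of [19], and let $L=1/2$ and $\beta=2$. For a fixed degree and $M=T^\gamma$, the results give:

| | Random network (exact) | Evenly spread network (at best) |
|---|---|---|
| Rate for $\alpha(\ell)$ | $T^{-\min(2,\,32\gamma)/5}$ | $T^{-\min(2,\,16\gamma)/5}$ |
| Sensors needed for the rate $T^{-2/5}$ | $T^{1/16}$ | $T^{1/8}$ |

For comparison, the conditions of the null limit theorem for the global test in [19] require $\gamma>8/3$. With long records, a random network reaches all degrees $\ell=o(M)$, whereas an evenly spread one requires $\ell=o(\sqrt M)$.

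## 6. Concluding remarks

Under isotropy, a network samples the spectral density kernel at its pairwise distances. The smallest positive distance has order $M^{-2/d}$ for random sensors, and $M^{-1/d}$ for evenly spread ones. Power can be moved between scales, without being detected, by changing the kernel below that distance. Theorem 1 shows that, for random sensors, this accounts for the whole order of the unavoidable aliasing bias.

The results assume Gaussianity and exact isotropy, and the risk is averaged over the locations. The exponent in $r_3$ refers to a nuisance restricted only by (i), although the limit $k=o(M^2)$ persists in much smaller models (Remark 1). Our constants are large, and we make no claim about finite-sample performance. When $k>M$ and the conditions of Theorem 2(c) fail, the term $r_2$ is shown to be necessary only up to logarithms, and only for $d\ge2$. Data-driven choice of $\tau$ and optimal sensor placement remain open.

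## Appendix A. Spectral background

We use the following standard facts [6, 12, 21]. The addition formula is
$$\sum_jS_{n,j}(x)S_{n,j}(y)=\Gamma_nR_n(\cos\rho(x,y)),\tag{4}$$
where $R_n$ is a Jacobi polynomial of degree $n$, with $R_n(1)=1$ and $|R_n|\le1$ on $[-1,1]$. Also $\Gamma_n\asymp(1+n)^{d-1}$, $D_n\asymp(1+n)^d$, and the eigenvalue of $-\Delta$ on $\mathcal H_n$ is $\asymp n^2$. The distance from a fixed point to a uniform point has density $\asymp\theta^{d-1}$ for $0<\theta\le1$.

The kernels $\varphi_n=\Gamma_n^{1/2}R_n(\cos\rho)$ form an orthonormal basis of the zonal kernels in $L^2(\nu\otimes\nu)$. For a zonal kernel $F$, write $F_n=\langle F,\varphi_n\rangle$ and $F[Z]=(F(Z_i,Z_j))_{i,j}$. All kernels evaluated below have absolutely and uniformly convergent expansions.

For $x>0$, let $\Pi_x=\sum_{D_n\le x}P_n$, with kernel $\kappa_x$. Then $\kappa_x(z,z)\le x$, and $\Pi_x=0$ for $x<1$. On zonal kernels, $\Pi_xF=\sum_{D_n\le x}F_n\varphi_n$. For fixed $a>1$,
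$$\sum_n\Gamma_n\max(D_n,x)^{-a}\le\sum_{i\ge1}\max(i,x)^{-a}\lesssim x^{1-a}.\tag{5}$$

Put $K=\sum_{n\ne\ell}D_n^{-p}G_n$. For distinct locations $K$ is positive definite, because a nonzero atomic measure cannot have a density in $\mathcal H_\ell$. If $w$ is smooth and $P_\ell w=0$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_iv_iw(Z_i)\Big)^2\le v^\top Kv\,\sum_nD_n^p\|P_nw\|^2.\tag{6}$$

Fix a smooth nonzero $\vartheta\ge0$ supported in $(1/2,1)$. For $h\le1$, let $\vartheta_h(x,y)$ be the multiple of $\vartheta(\rho(x,y)/h)$ that integrates to one in $y$. Its derivatives of order $j$ are $O(h^{-d-j})$. Its eigenvalue on $\mathcal H_n$ is $\mu_n=\int\vartheta_hR_n(\cos\rho)\,d\nu$. Integration by parts with powers of $I-h^2\Delta$ gives $|\mu_n|\lesssim(1+nh)^{-dp}$. Bernstein's inequality gives $R_\ell(\cos\theta)\ge1-\ell^2\theta^2/2$. Hence
$$|\mu_n|\lesssim(h^dD_n)^{-p},\qquad \mu_\ell\ge1/2\ \text{ if }\ell h\le1.\tag{7}$$

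## Appendix B. Proofs of the results

### B.1. Proof of Theorem 1

Put
$$\eta=2^{-2p-1},\qquad\theta_n(m)=\min(1,D_n/m)^p,\qquad\lambda_m=Bm^{-p}+\sigma^2/m .$$
Note that $\theta_n(m)f_n\le B\max(D_n,m)^{-p}$.

**Step 1. A linear block.** Let $m=2^I$. Take disjoint groups of sensors of sizes $2,4,\dots,2^I$, and a final group of size $m$ with empirical measure $\nu_m$. This uses fewer than $3m$ sensors. Following [10], for data $y$ define $\mathcal L_0y=0$ and
$$\mathcal L_iy=\mathcal L_{i-1}y+2^{-i}\sum_{z\in\text{group }i}\big(y(z)-\mathcal L_{i-1}y(z)\big)\kappa_{\eta2^i}(z,\cdot).$$
With $\mathcal L=\mathcal L_I$, define the signed measure
$$Uy=(\mathcal Ly)\,\nu+(y-\mathcal Ly)\,\nu_m .$$
For a continuous function $w$, put $Qw=w-\mathcal Lw$, so that
$$Uw=w\,\nu+(Qw)(\nu_m-\nu).\tag{8}$$

**Lemma 1.** *(a) $E\|Qw\|^2\lesssim\sum_n\theta_n(m)^2\|P_nw\|^2$.*

*(b) Let $y$ consist of the values of a centered isotropic Gaussian field $X$ with spectrum $(f_n)$, independent of the sensors, plus independent noise of variance $\sigma^2$. For continuous $u$, the error $\int u\,d(Uy)-\langle u,X\rangle$ has mean zero given $X$, and mean square $\lesssim\lambda_m\|u\|^2$.*

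*Proof.* Let $y$ consist of the values of $w$ plus noise, and put $\epsilon_i=E\|w-\mathcal L_iy\|^2$. Given the earlier groups, $\mathcal L_iy$ has mean $\Pi_{\eta2^i}w$. Its increment is an average of $2^i$ independent terms, and $\|\kappa_{\eta2^i}(z,\cdot)\|^2\le\eta2^i$. Therefore
$$\epsilon_i\le\|w-\Pi_{\eta2^i}w\|^2+\eta(\epsilon_{i-1}+\sigma^2).$$
Iteration gives
$$\epsilon_I\le\sigma^2+\sum_n\|P_nw\|^2\sum_{0\le i\le I:\ \eta2^i<D_n}\eta^{I-i}.$$
In the inner sum, $\eta^{I-i}\le2^{i-I}\min(1,D_n/(\eta m))^{2p}$. That sum is thus $\lesssim\theta_n(m)^2$. Taking $\sigma=0$ proves (a).

For (b), condition on $X$ and $\mathcal Ly$. The error is a centered average of $m$ independent terms, with variance at most
$$m^{-1}\int u^2\big\{(X-\mathcal Ly)^2+\sigma^2\big\}\,d\nu .$$
The law of $X-\mathcal Ly$ is invariant under isometries. Its mean square at every point therefore equals $E\|X-\mathcal Ly\|^2$. By the bound on $\epsilon_I$ and (5), this is $\lesssim Bm^{1-p}+\sigma^2$. ∎

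**Step 2. A bilinear block.** Take two linear blocks of size $m$ on disjoint sensors, and mark the second with primes. For a zonal kernel $g$ with finite expansion, define $W(g)$ by
$$y^\top W(g)y'=\iint g\;d(Uy)\,d(U'y').$$
Its diagonal is zero. Write $\|F\|_m^2=\sum_n\theta_n(m)^2F_n^2\le\|F\|^2$.

**Lemma 2.** *Let $g$ be possibly random, but independent of the block. For deterministic zonal $F$,*
$$\langle W(g),F[Z]\rangle=\langle g,F\rangle+\sum_n(\xi_n+\xi_n')g_nF_n+\mathcal E(g,F),\tag{9}$$
*where $\xi_n,\xi'_n$ depend only on the block, $\mathcal E$ is bilinear, and*
$$E\xi_n^2=E\xi_n'^2\lesssim\frac{\theta_n(m)^2}m,\qquad E\,\mathcal E(g,F)^2\lesssim\frac{\sup_{x,y}Eg(x,y)^2}{m^2}\,\|F\|_m^2.\tag{10}$$
*Moreover,*
$$E\operatorname{tr}\big(\Sigma W(g)\Sigma W(g)^\top\big)\lesssim\sum_nEg_n^2\,(f_n+\lambda_m)^2.\tag{11}$$

*Proof.* The left side of (9) is $\iint g\,d((U\otimes U')F)$. Insert (8) in both variables, and use $\varphi_n=\Gamma_n^{-1/2}\sum_jS_{n,j}\otimes S_{n,j}$. This gives (9), with
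$$\xi_n=\int\Gamma_n^{-1}\sum_jS_{n,j}\,QS_{n,j}\;d(\nu_m-\nu),$$
$$\mathcal E(g,F)=\iint g\cdot(Q\otimes Q')F\;d(\nu_m-\nu)\,d(\nu_m'-\nu).$$
By (4), the squared integrand of $\xi_n$ is at most $\Gamma_n^{-1}\sum_j(QS_{n,j})^2$. Lemma 1(a) gives the first bound in (10).

Given $g,Q,Q'$, the variable $\mathcal E(g,F)$ is an average of $m^2$ uncorrelated, doubly centered terms. Its conditional second moment is at most $m^{-2}\|g\cdot(Q\otimes Q')F\|^2$. Applying Lemma 1(a) in each variable yields
$$E\|(Q\otimes Q')F\|^2\lesssim\sum_n\theta_n(m)^4F_n^2\le\|F\|_m^2 .$$
The independence of $g$ now gives the second bound.

Let $\mathsf C$ be the covariance matrix, given the locations, of $(\int S_{n,j}\,d(Uy))_{n,j}$, for $y$ as in Lemma 1(b). Define $\mathsf C'$ likewise, and let $\mathsf g$ be diagonal with entries $g_n\Gamma_n^{-1/2}$. The trace in (11) equals $\operatorname{tr}(\mathsf g\mathsf C'\mathsf g\mathsf C)$. Each of $\mathsf C,\mathsf C'$ depends only on the locations in its own linear block, so $\mathsf g,\mathsf C,\mathsf C'$ are independent. By Lemma 1(b), $E\mathsf C=E\mathsf C'\le\operatorname{diag}(f_n+C\lambda_m)$ in the positive semidefinite order. This proves (11). ∎

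Suppose further that $g=\Pi_xg$ and $E\langle g,F\rangle^2\le v\|F\|^2$ for every deterministic zonal $F$. Since $\sum_{D_n\le x}\varphi_n^2\le x$ pointwise, we have $\sup Eg^2\le vx$. Conditioning on the block, the middle term of (9) has second moment at most $v\sum_nF_n^2E(\xi_n+\xi_n')^2$. Hence, for a constant $C_0$,
$$E\big(\langle W(g),F[Z]\rangle-\langle g,F\rangle\big)^2\le C_0\,v\Big(\frac1m+\frac x{m^2}\Big)\|F\|_m^2.\tag{12}$$
This is a contraction for $x$ up to a multiple of $m^2$, which is the source of the quadratic resolution.

**Step 3. Successive corrections.** Put $\varrho=2^{-4p-1}$ and $J_0=\lceil4p\rceil$. Fix a power of two $m_*\ge\max(2,2C_0/\varrho)$. If $k>M^2$ or $M<12J_0m_*$, then $W=0$ satisfies (2) and (3).

Otherwise, let $m_0$ be the largest power of two with $12J_0m_0\le M$. Put
$$m_q=2^{-q}m_0,\qquad x_q=(m_q/m_*)^2,$$
and define $q_*$ by $m_{q_*}=m_*$. Take disjoint bilinear blocks of sizes $m_0,\dots,m_{q_*}$. Together they use fewer than $12m_0$ sensors.

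Let $g^{(0)}=R_\ell(\cos\rho)$. In block zero, set
$$W_0=W(g^{(0)}),\qquad\zeta=1+\xi_\ell+\xi_\ell',\qquad e_0(F)=\mathcal E(g^{(0)},F).$$
For $1\le q\le q_*$, use block $q$ to define
$$g^{(q)}=-\sum_{D_n\le x_q}e_{q-1}(\varphi_n)\varphi_n,\qquad W_q=W(g^{(q)}),$$
$$e_q(F)=\langle W_q,F[Z]\rangle-\langle g^{(q)},F\rangle .$$
All these quantities are computable from the locations. We claim that
$$Ee_q(F)^2\le C\varrho^qm_0^{-2}\|F\|_{m_q}^2,\tag{13}$$
with one constant for all $q$. For $q=0$, this follows from (10) and $|R_\ell|\le1$. For $q\ge1$, we have $\langle g^{(q)},F\rangle=-e_{q-1}(\Pi_{x_q}F)$. So (12) applies with $v=C\varrho^{q-1}m_0^{-2}$. Since $C_0(1/m_q+x_q/m_q^2)\le2C_0/m_*\le\varrho$, the induction is complete.

Let $\overline W=\sum_qW_q$ and $F=\sum_nf_n\Gamma_n^{1/2}\varphi_n$. Then $\Sigma=F[Z]+\sigma^2I$ and $\langle g^{(0)},F\rangle=f_\ell$. The diagonal of $\overline W$ vanishes, and $\Pi_{x_{q_*+1}}=0$. The sum therefore telescopes:
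$$\langle\overline W,\Sigma\rangle-\zeta f_\ell=\sum_{q=0}^{q_*}e_q\big(F-\Pi_{x_{q+1}}F\big).$$
By (5), $\|F-\Pi_{x_{q+1}}F\|^2\lesssim B^2m_q^{2-4p}$. By (13), the $q$th term has second moment $\lesssim2^{-q}B^2m_0^{-4p}$. Minkowski's inequality gives
$$E\big(\langle\overline W,\Sigma\rangle-\zeta f_\ell\big)^2\lesssim B^2M^{-4p}.\tag{14}$$

For the variance, (11) bounds the contribution of $W_0$ by a multiple of $(f_\ell+\lambda_M)^2/\Gamma_\ell$. For $q\ge1$, (13) gives
$$E(g_n^{(q)})^2\lesssim\varrho^qM^{-2}\theta_n(m_{q-1})^2 .$$
Also $\theta_n(m_{q-1})f_n\le\lambda_{m_q}\lesssim2^{pq}\lambda_M$, and only $O(M^{2/d})$ degrees satisfy $D_n\le x_q$. Finally, $k\le M^2$ implies $\Gamma_\ell\lesssim M^{2-2/d}$. Thus (11) yields
$$E\operatorname{tr}(\Sigma W_q\Sigma W_q^\top)\lesssim\varrho^q2^{2pq}M^{2/d-2}\lambda_M^2\lesssim2^{-q}\lambda_M^2/\Gamma_\ell,\qquad q\ge1.\tag{15}$$
Since $\operatorname{tr}(\Sigma W\Sigma W^\top)^{1/2}$ is a seminorm in $W$, the matrix $\overline W$ satisfies (3).

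**Step 4. Normalization.** By (10), $P(\zeta<1/2)\lesssim1/M$. Run Step 3 on $J_0$ disjoint subnetworks. Set $W=\overline W/\zeta$ for the first run with $\zeta\ge1/2$, and $W=0$ if there is none. When a run is selected, each squared error is at most four times the sum of the corresponding errors over all runs. The remaining event contributes $\lesssim B^2M^{-J_0}\le B^2M^{-4p}$ to (2), and nothing to (3). ∎

### B.2. Proof of Proposition 1

**Lemma 3.** *For every network, $G_\ell\le C_\ell M^pK$. For random locations and $k\le M$, with probability at least $3/4$, $G_\ell\le CM^pK$ with $C$ independent of $\ell$.*

*Proof.* Take $h=cM^{-1/d}$, with $c$ so small that $2h\le1$ and $\ell h\le1$. Define
$$\chi(x)=\int\vartheta_h(x,y)\,\mathbf 1\{\min_i\rho(y,Z_i)>h\}\,d\nu(y).$$
Then $\chi(Z_i)=0$, and the derivatives of $\chi$ of order $j$ are $O(h^{-j})$. Also $0\le1-\chi\le\sum_i\mathbf 1_{B_i}$, where $B_i$ is the ball of radius $2h$ about $Z_i$. Write $\upsilon=\nu(B_i)\asymp c^d/M$.

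The operators $O_i=P_\ell\mathbf 1_{B_i}P_\ell$ on $\mathcal H_\ell$ are positive, with trace $\upsilon\Gamma_\ell$. If $c$ may depend on $\ell$, we can therefore ensure $\|\sum_iO_i\|\le1/2$ for every network.

For random locations, we use the matrix Chernoff bound [22, Theorem 5.1.1]. It states that independent positive $n\times n$ matrices of norm at most $b$ satisfy $E\|\sum O_i\|\le(e-1)\|\sum EO_i\|+b\log n$. Here $EO_i=\upsilon I$ and $\Gamma_\ell\log\Gamma_\ell\lesssim k\le M$, so $E\|\sum O_i\|\lesssim c^d$. A small $c$ independent of $\ell$ gives $\|\sum O_i\|\le1/2$ with probability at least $3/4$.

In either case $P_\ell\chi P_\ell\ge1/2$ on $\mathcal H_\ell$. For a unit $S\in\mathcal H_\ell$, choose $S'\in\mathcal H_\ell$ with $P_\ell(\chi S')=S$ and $\|S'\|\le2$. The function $w=S-\chi S'$ agrees with $S$ at the sensors, and $P_\ell w=0$.

Leibniz's rule gives the Sobolev bound $\|\chi S'\|_{H^j}\lesssim h^{-j}$ for integers $j\ge0$, and interpolation extends it to $j=dp/2$. Thus $\sum_nD_n^p\|P_nw\|^2\lesssim h^{-dp}$. Apply (6) and take the supremum over $S$. ∎

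The weights of Proposition 1 satisfy $v^\top G_\ell v\ge1$. The spectral density in question is at least $|\omega|^{-L}v^\top Kv$, so the proposition follows. ∎

### B.3. Proof of Theorem 2(a)

The assumption on $\Gamma_\ell$ gives $r\ge r_1\ge T^{-\beta}$. The cases $r=1$ and $T<16$ are trivial. Otherwise $\tau\asymp r^{-1/\beta}$ and $|\mathcal T|\ge T/2$. Write $\alpha=\alpha(\ell)$.

Since $\widehat\psi$ is odd and rapidly decreasing, Poisson summation shows that the filter has transfer function, up to conjugation,
$$\Psi_\tau(\omega)=\sqrt\tau\,\big\{\widehat\psi(\tau\omega)+O(|\omega|\tau^{-j})\big\},\qquad|\omega|\le\pi,\tag{16}$$
for every fixed $j$. Put $w_\tau(\omega)=\tau(1+\tau|\omega|)^{-2}$. It follows that
$$|\Psi_\tau(\omega)|^2|\omega|^{-\gamma}\lesssim\tau^\gamma w_\tau(\omega),\qquad0\le\gamma\le1,\tag{17}$$
and, by (ii),
$$V(\tau):=\int|\Psi_\tau|^2f_\ell\,d\omega=c_fk^{-p}\tau^\alpha\{J(\alpha)+O(\tau^{-\beta})\},\qquad J(\alpha)\asymp1.\tag{18}$$

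**Lemma 4.** *Let $(\mathbf x_t)$ and $(\mathbf x_t')$ be jointly Gaussian centered stationary vector sequences, with spectral density matrices at most $w_\tau\Sigma$ and $w_\tau\Sigma'$. The average of $\mathbf x_t^\top\mathbf x_t'$ over $n$ consecutive times has variance $\lesssim(\tau/n)\operatorname{tr}(\Sigma\Sigma')$.*

*Proof.* Write the stacked vectors as $H\mathbf z$ and $H'\mathbf z$, with $\mathbf z$ standard Gaussian. Their inner product has variance at most $2\|H^\top H'\|_F^2=2\operatorname{tr}(HH^\top H'H'^\top)$. The two covariance matrices are at most $\mathsf T\otimes\Sigma$ and $\mathsf T\otimes\Sigma'$, where $\mathsf T$ is the $n\times n$ Toeplitz matrix of $w_\tau$. Parseval's identity gives $\operatorname{tr}\mathsf T^2\le2\pi n\int w_\tau^2\lesssim n\tau$. ∎

Apply (2) at each frequency, with $B=A(\pi/|\omega|)^L$. Minkowski's inequality and (17) give
$$\big\|E[\widehat V(\tau)\mid Z]-V(\tau)\big\|_{L^2}\lesssim M^{-2p}\tau^L .$$
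By (17), the conditional spectral density matrix of $\mathbf Y^\tau_t$ is at most a multiple of
$$w_\tau\cdot\big(k^{-p}\tau^\alpha G_\ell+\tau^LK+\sigma^2I\big).$$
Lemma 4 and (3), with $B=\tau^L$, then yield
$$E\operatorname{Var}(\widehat V(\tau)\mid Z)\lesssim\frac\tau{T\Gamma_\ell}\Big(k^{-p}\tau^\alpha+\tau^LM^{-p}+\frac{\sigma^2}M\Big)^2 .$$
The same bounds hold at $2\tau$. Hence $\widehat V(\tau')=c_fk^{-p}\tau'^\alpha J(\alpha)(1+\epsilon_{\tau'})$, where
$$\|\epsilon_{\tau'}\|_{L^2}\lesssim\tau^{-\beta}+a_1\tau^{1/2}+a_2\tau^{L+1/2}+a_3\tau^L\lesssim r .$$
Finally, $|\widehat\alpha(\ell)-\alpha|\lesssim|\epsilon_\tau|+|\epsilon_{2\tau}|$. This follows from the mean value theorem when both errors are at most $1/2$, and from $|\widehat\alpha(\ell)-\alpha|\le1$ otherwise. ∎

### B.4. Proofs of Theorem 2(b) and Proposition 2

**Step 1. Pairs of models.** Let $\omega_0\in(0,1]$, let $0<\epsilon\le\min(\beta,L/4)$ be a small constant, and put
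$$\delta=\epsilon\omega_0^\beta,\qquad u(\omega)=\big((\omega_0/|\omega|)^\delta-1\big)_+ .$$
Take a real sequence $b$ with $b_\ell=1$ and $|b_n|k^{-p}\le\Lambda D_n^{-p}$ for $n\ne\ell$. We compare (1) with
$$f_n^1=f_n^0+b_nk^{-p}u .$$
We claim that $f^1\in\mathcal C_\ell$, with $\alpha(\ell)=\delta$, provided $\epsilon$ is small and
$$\Lambda\,\omega_0^{\beta+L}\lesssim1.\tag{19}$$

We use the inequality $x^\delta-1\le(\delta/a)x^a$, valid for $x\ge1$ and $\delta\le a$. It gives $u\le(4\delta/L)(\omega_0/|\omega|)^{L/4}$. For $n\ne\ell$, the relative change in $f_n$ is thus $\lesssim\epsilon\Lambda\omega_0^{\beta+L}$, hence at most $1/2$.

At degree $\ell$, condition (i) is clear. Condition (ii) holds with $c_f=\omega_0^\delta\in[e^{-1/e},1]$ and
$$\Delta_f(\omega)=\big((|\omega|/\omega_0)^\delta-1\big)_+\le(\epsilon/\beta)|\omega|^\beta .$$
This proves the claim. In both models, every $f_n$ is a power of $|\omega|$ times a positive continuous function, as in [19].

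By Le Cam's two-point inequality, $\mathcal R\ge\delta/4$ if the two laws of the data are at total variation distance at most $1/2$. That distance is the expectation of the conditional distance given the locations.

Write $\mathsf T(f)=(\int e^{i(t-t')\omega}f\,d\omega)_{0\le t,t'<T}$ and $G_b=\sum_nb_nG_n$. The conditional covariance matrices of the data satisfy
$$\mathbf C_1-\mathbf C_0=k^{-p}\,\mathsf T(u)\otimes G_b,\qquad\mathbf C_0\ge\mathsf T(|\omega|^{-L})\otimes K+\sigma^2I.\tag{20}$$

**Step 2. The term $r_3$, and Proposition 2.** For $h\le1/(1+\ell)$, take $b_n=\mu_n/\mu_\ell$. By (7), we may take $\Lambda\asymp(kh^d)^{-p}$. Now $G_b=\vartheta_h[Z]/\mu_\ell$, which vanishes when the sensors are at least $h$ apart. The two conditional laws are then identical.

For random locations, choose $h=\min(cM^{-2/d},1/(1+\ell))$. For small $c$, the probability of a closer pair is at most $CM^2h^d\le1/4$. Since $kh^d\gtrsim1\wedge k/M^2$, condition (19) holds with $\omega_0=r_3^{1/\beta}$. Hence $\mathcal R\gtrsim r_3$.

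Choosing $h=\min(c_0M^{-1/d},1/(1+\ell))$ instead proves Proposition 2.

**Remark 1.** If $k\ge M^2$, the first choice of $h$ gives $|b_n|k^{-p}\lesssim D_n^{-p}$. Give degree $n$ the spectrum $|b_n|k^{-p}$, multiplied by $|1-e^{i\omega}|^{-L}$ when $b_n<0$. In a second model, apply this factor when $b_n>0$ instead. With probability at least $3/4$ the conditional laws coincide, while $\alpha(\ell)$ equals $0$ in one model and $L$ in the other. So the resolution limit persists when every scale is white or fractional noise.

**Step 3. The term $r_1$.** From now on $\omega_0\ge1/T$. This loses nothing, because $r_1\ge T^{-\beta}$.

The Gaussian Kullback–Leibler formula and Pinsker's inequality bound the conditional total variation distance by
$$2\big\|\mathbf C_0^{-1/2}(\mathbf C_1-\mathbf C_0)\mathbf C_0^{-1/2}\big\|_F .$$
This bound can only increase if the two outer factors are formed from a smaller positive definite matrix.

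For $\gamma\in\{0,L\}$, we claim that
$$\big\|\mathsf T(|\omega|^{-\gamma})^{-1/2}\,\mathsf T(u)\,\mathsf T(|\omega|^{-\gamma})^{-1/2}\big\|_F^2\lesssim\delta^2T\omega_0^{1+2\gamma}.\tag{21}$$
The matrix represents multiplication by $u|\omega|^\gamma$ in $L^2(|\omega|^{-\gamma}d\omega)$, compressed to $\operatorname{span}\{e^{it\omega}:0\le t<T\}$. If $(\phi_i)$ is an orthonormal basis of this span, the left side is at most $\int u^2|\omega|^\gamma\sum_i|\phi_i|^2\,d\omega$. Reproduction by the Dirichlet kernel and the Cauchy–Schwarz inequality give
$$\sum_i|\phi_i(\omega)|^2\lesssim\int_{-\pi}^\pi\Big|\sum_{t<T}e^{it(\omega-x)}\Big|^2|x|^\gamma dx\lesssim T(|\omega|^\gamma+T^{-\gamma}),$$
where $\gamma<1$ is used. Since $u$ is supported in $[-\omega_0,\omega_0]$ and $\int u^2\lesssim\delta^2\omega_0$, (21) follows.

We use two choices of $b$, both with $\Lambda\lesssim1$.

First let $b_n=\mathbf 1\{n=\ell\}$. Only the $\Gamma_\ell$ independent series $X_{\ell j}$ change in law. Even if they are observed directly, (21) bounds the distance by $C\delta\sqrt{T\Gamma_\ell\omega_0}$.

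Next, if $\sigma>0$, let $b_\ell=1$, $b_{\ell+1}=-\Gamma_\ell/\Gamma_{\ell+1}$, and $b_n=0$ otherwise. Then $G_b$ has zero diagonal, and $E\|G_b\|_F^2\lesssim M^2\Gamma_\ell$. By (20) and (21), the distance is at most $C\delta\sqrt{T\Gamma_\ell\omega_0}\,M/(\sigma^2k^p)$.

The smaller of the two bounds is $\lesssim\epsilon\,\omega_0^{\beta+1/2}/a_1$. Taking $\omega_0=r_1^{1/\beta}$ proves $\mathcal R\gtrsim r_1$.

**Step 4. The term $r_2$ for $k\le M$.** Let $b_n=\mathbf 1\{n=\ell\}$. The matrix $G_b=G_\ell$ has rank at most $\Gamma_\ell$. By Lemma 3, with probability at least $3/4$,
$$\|K^{-1/2}G_bK^{-1/2}\|_F^2\lesssim\Gamma_\ell M^{2p}.\tag{22}$$
On that event, (20) and (21) bound the conditional distance by $C\epsilon\,\omega_0^{\beta+L+1/2}/a_2$. Taking $\omega_0=r_2^{1/\beta}$ proves $\mathcal R\gtrsim r_2$.

**Step 5. The term $r_2$ for $k>M$ and $d\ge2$.** We may assume that $M$ is large and $k\le M^2$, since otherwise $r_3\gtrsim1$. Let $C_1$ and then $C_2$ be large constants, and put
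$$h=(M\log M)^{-1/d},\qquad N=\lceil C_2(\log M)^2/h\rceil,\qquad M_+=D_{2N}\asymp M(\log M)^{2d+1}.$$
It suffices to obtain the bound of Step 4 with $M_+$ in place of $M$. If $k\le M_+$, add sensors and apply that step. So assume $\ell>2N$. We prove (22), with $M_+$ in place of $M$, for a suitable $b$.

Put $\rho_{ij}=\rho(Z_i,Z_j)$. Write $j\sim i$ if $j\ne i$ and $\rho_{ij}<2h$, and let $n_i$ count these $j$. Define
$$w_i=\prod_{j\sim i}\Big(\frac{C_1h}{\max(\rho_{ij},M^{-3})}\Big)^2\ge1 .$$
As $d\ge2$, the integral of $(h/\max(\rho,M^{-3}))^2$ over a ball of radius $2h$ is $\lesssim h^d\log M=1/M$. Independence gives $Ew_i\lesssim1$, and $E[w_iw_j\mid Z_i,Z_j]\lesssim1$ when $\rho_{ij}\ge4h$. With probability tending to one, $\rho_{ij}\ge M^{-3}$ for all $i\ne j$, and $n_i\le2\log M$ for all $i$. We work on this event.

By (4), the map $\mathbf e(x)=(S_{1,j}(x))_j$ satisfies $|\mathbf e(x)-\mathbf e(y)|\asymp\rho(x,y)$. A rescaled Chebyshev polynomial $\mathsf t$ of degree $N$ has $\mathsf t(1)=1$, $|\mathsf t|\le1$ on $[-1,1]$, and $|\mathsf t|\le2(1+h)^{-N}$ on $[-1,\cos h]$. Set
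$$q_i(x)=\mathsf t(\cos\rho(x,Z_i))\prod_{j\sim i}\frac{\langle\mathbf e(x)-\mathbf e(Z_j),\,\mathbf e(Z_i)-\mathbf e(Z_j)\rangle}{|\mathbf e(Z_i)-\mathbf e(Z_j)|^2}.$$
Multiplying two copies of (4) shows that a product of harmonics of degrees $n$ and $n'$ has degree at most $n+n'$. So $q_i$ has degree at most $2N<\ell$. Moreover:

- $q_i(Z_i)=1$, and $q_i(Z_j)=0$ for $j\sim i$;
- $q_i^2\le4^{-n_i}w_i$ on the ball of radius $h$ about $Z_i$, by the choice of $C_1$;
- outside that ball, $|q_i|\le2(1+h)^{-N}e^{C\log^2M}\le M^{-2}/\max_jw_j$, by the choice of $C_2$.

Given $v\in\mathbb R^M$, put $q=\sum_iv_iq_i/w_i$. A point of the $i$th ball lies in at most $n_i+1$ of the balls. Therefore
$$\|q\|^2\lesssim h^d\sum_i\frac{v_i^2}{w_i},\qquad\sum_jv_jq(Z_j)\ge\frac12\sum_i\frac{v_i^2}{w_i}.$$
By (6), $K\gtrsim M\,M_+^{-p}\operatorname{diag}(1/w_i)$, and so
$$\|K^{-1/2}G_bK^{-1/2}\|_F^2\lesssim M_+^{2p}M^{-2}\sum_{i,j}w_iw_j(G_b)_{ij}^2.\tag{23}$$

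Define $b$ by
$$\sum_nb_n\Gamma_nR_n(\cos\rho)=\iota_\ell^{-1}(1-\cos\rho)^d\,\Gamma_\ell R_\ell(\cos\rho),\qquad\iota_\ell=\langle(1-\cos\rho)^d\varphi_\ell,\varphi_\ell\rangle .$$
The Jacobi recurrence coefficient $\langle(\cos\rho)\varphi_\ell,\varphi_\ell\rangle$ is less than one and tends to zero [21]. Jensen's inequality gives $\iota_\ell\gtrsim1$. Thus $b_\ell=1$, $|b_n|\lesssim1$, and $b_n=0$ for $|n-\ell|>d$. In particular $\Lambda\lesssim1$.

In the sum in (23), the pairs with $\rho_{ij}\ge4h$ contribute $\lesssim M^2\Gamma_\ell$ in expectation. The other pairs contribute $\lesssim(\sum_iw_i)^2\Gamma_\ell^2h^{4d}$, where $\Gamma_\ell h^{4d}\le1$ and $E\sum_iw_i\lesssim M$. Markov's inequality gives the required version of (22). ∎

### B.5. Proofs of Theorem 2(c) and the corollaries

For Theorem 2(c), it suffices to show $r_2\lesssim\max(r_1,r_3)$. Put $\omega=\max(r_1,r_3)^{1/\beta}$, and assume $\omega<1$.

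If $M^{-p}\omega^{-L}>k^{-p}$, then $\omega^\beta\ge a_3\omega^{-L}>M^{-p}$. The condition on $\beta$ then gives $\omega^{-L}\le M^{pL/\beta}\le M^{p-1}$. In all cases, therefore,
$$M^{-p}\omega^{-L}\le\max(k^{-p},M^{-1}).$$
It follows that $a_2\omega^{-L}\lesssim a_1\le\omega^{\beta+1/2}$, which gives $r_2\lesssim\omega^\beta$.

For Corollary 1, note that $a_2\lesssim a_1$ when $\sigma>0$ is fixed. By Theorem 2(a) and (b), $\mathcal R\to0$ exactly when $a_1\to0$ and $a_3\to0$.

For Corollary 2, $r_1\asymp T^{-\beta/(2\beta+1)}$. The condition $r_3\lesssim r_1$ is equivalent to $M^{2p}\gtrsim T^{(\beta+L)/(2\beta+1)}$, and forces $k\le M$ eventually. The condition $r_2\lesssim r_1$ is equivalent to $M^p\gtrsim T^{L/(2\beta+1)}$.

The statements on evenly spread networks follow from Proposition 2. ∎

### B.6. Proof of Theorem 3

The assumptions imply $\tau\to\infty$ and $k/M\to0$. So $\zeta\to1$ in probability for the first run in B.1, and this run is selected with probability tending to one. The factor $\zeta$ cancels in the ratio, and we may use $\overline W$ in place of $W$. Put
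$$\bar f=k^{-p}\tau^\alpha,\qquad\lambda=\tau^LM^{-p}+\sigma^2/M,\qquad s_T=\sqrt{\tau/(T\Gamma_\ell)}.$$
By assumption, $\lambda=o(\bar f)$. By (14), (17) and (18),
$$E[\widehat V(\tau')\mid Z]=\zeta\,c_fk^{-p}\tau'^\alpha J(\alpha)+o_P(\bar fs_T).\tag{24}$$
By (15) and Lemma 4, the centered contribution of $\sum_{q\ge1}W_q$ is $O_P(\lambda s_T)=o_P(\bar fs_T)$.

The matrix $W_0$ contributes the time average of
$$\Gamma_\ell^{-1}(\mathbf x_t+\mathbf d_t)^\top(\mathbf x_t+\mathbf d'_t).$$
Here $\mathbf x_t$ is the filtered vector $(X_{\ell j}(t))_j$, and $\mathbf d_t,\mathbf d_t'$ are the filtered errors of the two linear blocks.

By (17) and Lemma 1(b), the conditional spectral density matrices of these errors are at most $w_\tau\Sigma_1$ and $w_\tau\Sigma_2$. The matrices $\Sigma_1,\Sigma_2$ are independent, with expectations at most $C\lambda I$. By Lemma 4, the three terms involving an error have centered contribution
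$$O_P\big(s_T(\sqrt{\lambda\bar f}+\lambda)\big)=o_P(\bar fs_T).$$

The leading terms of (24) cancel in $2^{-\alpha}\widehat V(2\tau)-\widehat V(\tau)$. Up to $o_P(\bar fs_T)$, this difference therefore equals its centered counterpart computed from the exact coefficients $X_{\ell j}$. The latter is a Gaussian quadratic form.

In that form, the covariance between the averages at scales $\tau',\tau''$ is
$$\frac2{\Gamma_\ell|\mathcal T|^2}\iint\Big|\sum_{t\in\mathcal T}e^{it(\omega-\omega')}\Big|^2\Phi(\omega)\overline{\Phi(\omega')}\,d\omega\,d\omega',\qquad \Phi=\Psi_{\tau'}\overline{\Psi_{\tau''}}f_\ell .$$
Substitute $x=\tau\omega$. By (16), (17) and (ii), the function $\Phi(x/\tau)/(c_f\bar f\tau)$, extended by zero outside $[-\pi\tau,\pi\tau]$, converges in $L^2(\mathbb R)$. The rescaled Fejér kernel is an approximate identity, since $T/\tau\to\infty$. Hence the variance of the form is asymptotic to
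$$\big(c_f\bar fJ(\alpha)s_T\big)^2v(\alpha).$$
Here $v(\alpha)>0$, because $\widehat\psi$ has a zero of finite positive order at the origin.

By (17), the eigenvalues of the form are $O(\bar fs_T^2)$, which is negligible relative to its standard deviation. Lyapunov's theorem gives asymptotic normality. Finally, $\widehat V(\tau)/(c_f\bar fJ(\alpha))\to1$ in probability, and Slutsky's lemma completes the proof. ∎
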